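# Quantized control below the quantizer resolution: when uncertain strict-feedback systems admit an arbitrarily small prescribed tracking error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tracking designs for uncertain nonlinear systems with fixed state quantizers leave a residual error tied to the quantization step. This paper shows when that floor can be removed. The plants are strict-feedback systems of order $n\ge2$ with unit control gains and a disturbed first equation. Their nonlinearities are time-invariant and unknown, with known bounds and moduli of continuity. Let $D$ bound the disturbances in the remaining equations. Firstly, for a uniform quantizer of any step, one sampled-data controller attains any prescribed accuracy after any prescribed time, globally and with bounded signals. It does so for every plant whose remaining equations vary with the output by more than $6D$ on each interval. Secondly, if they vary by at most $2D$ on some interval, no controller attains arbitrary accuracy. The two conditions match for $D=0$ and for polynomial plants. For $D>0$, a polynomial plant qualifies exactly when some monomial contains both the output and another state, and a globally Lipschitz plant never qualifies. Thirdly, arbitrary accuracy survives arbitrary bounded errors on all sensors if the leading terms are homogeneous of a common degree above one in the other states, and one of them is a known polynomial involving the output. The price is a large probing signal.

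## I. Introduction

Prescribed performance control (PPC) [1], [2] and funnel control [3] let the designer assign both the transient and an arbitrarily small residual error for a plant that is largely unknown. They rely on exact measurements. For strict-feedback systems with inexact or quantized states, global robustness was established in [4], small-gain designs are surveyed in [5], and adaptive backstepping designs appear in [6], [7]. The residual sets in these works depend on the size of the measurement error.

Liu, Huang, Wen, Zhou and Huang [8] obtained a prescribed transient from quantized states, without barrier functions and without a global Lipschitz condition. Their tube around the desired response has radius larger than the quantization bound $\delta$. The arbitrarily small residual error of PPC is therefore lost. The loss looks unavoidable, since the sensor is silent while the output moves inside a cell. The usual remedies change the sensor, by refining the quantizer online [9] or by attaching its thresholds to the tracking error [10].

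Two earlier ideas suggest that more is possible. Delchamps [11] showed that suitable inputs extract fine state information from the quantized output of a known linear system. Combes et al. [12] used signal injection to create virtual measurements in a known nonlinear model, reading them from a small ripple in the measured output. Dither has recently been used for model-free tracking as well [13], with the output available for feedback. We know of no result that gives arbitrarily accurate tracking of an unknown, disturbed plant through a fixed coarse quantizer.

This paper uses the equations for $x_2,\dots,x_n$ as a sensor for $x_1$. Two difficulties arise. 1) These equations must be evaluated accurately through coarse sensors while $x_1$ hardly moves. 2) They are unknown, so they must be calibrated online, and calibration errors must not accumulate over an infinite horizon. The contributions are as follows, for unit control gains and under Assumption 1 below.

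1) With a uniform quantizer, the radius $\delta+\varepsilon$ is reduced to $\varepsilon$ after an arbitrarily short time, for every plant satisfying a contrast condition (Theorem 1). The output sensor is used only during start-up.

2) Without sharp thresholds, superlinear homogeneous couplings that vary on every output interval reduce the effect of arbitrary bounded sensor errors to a constant bias, up to $\varepsilon$. One known polynomial coupling removes the bias (Theorem 2). This applies to the quantized example of [8].

3) A converse for all deterministic causal controllers (Theorem 3) gives necessary and sufficient conditions in three cases and the exact optimal set-point accuracy for known couplings. When every equation is disturbed, failure of the global Lipschitz condition is *necessary* for arbitrary accuracy.

## II. Sub-resolution PPC with quantized states

### A. Problem statement and preliminaries

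We study, for $n\ge2$, the plant
$$\dot x_i=f_i(\bar x_i)+x_{i+1}+w_i,\quad i=1,\dots,n,\qquad x_{n+1}=u,\quad y=x_1, \tag{1}$$
where $\bar x_i=(x_1,\dots,x_i)$. Throughout, $|\cdot|$ is the maximum norm, and intervals are compact with nonempty interior.

*Assumption 1:* Each $f_i$ is continuous and $|f_i|\le f_i^*$ for a known continuous $f_i^*$. For $j\ge2$,
$$|f_j(z)-f_j(z')|\le\omega(R,|z-z'|)\quad\text{for }|z|,|z'|\le R,$$
where $\omega$ is known, nondecreasing, and $\omega(R,s)\to0$ as $s\to0$. The disturbances $w_i(t,x)$ are measurable in $t$ and continuous in $x$. They satisfy $|w_1|\le D_1$ and $|w_j|\le D$ for $j\ge2$, with known $D_1>0$ and $D\ge0$.

*Assumption 2:* The controller receives only readings $q_i(t)$ with $|q_i(t)-x_i(t)|\le\delta$, where $\delta>0$ is known.

*Assumption 3:* The quantizer is uniform: $q_i=2\delta\lfloor x_i/(2\delta)+1/2\rfloor$. Its *thresholds* are the odd multiples of $\delta$.

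*Remark 1:* Compared with [8, Sec. II], we allow disturbances and require the modulus $\omega$. Any known continuous bound on $|\nabla f_j|$ supplies one. Growth is unrestricted.

Assumption 1 gives a known function $\Phi\ge0$ such that
$$|f_i(\bar x_i)+w_i|\le\Phi(R)\quad\text{whenever }|\bar x_i|\le R. \tag{2}$$

The desired output $y_d$ has a known bound and a known Lipschitz constant. Let $\rho:[0,\infty)\to[0,1]$ be Lipschitz, with $\rho(0)=1$ and $\rho(t)\to0$. Following [8], the transient is prescribed through
$$r(t)=y_d(t)+\rho(t)\big(q_1(0)-y_d(0)\big).$$
Constants $Y,L$ with $|r|\le Y$ and $|\dot r|\le L$ are known at $t=0$.

A controller is a deterministic causal rule that maps the readings and $y_d$ to a locally bounded measurable input. Solutions are in the Carathéodory sense and need not be unique. A controller *guarantees* a property if, for all admissible data, a solution exists on $[0,\infty)$ and every solution has the property wherever it is defined.

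***Sub-resolution prescribed performance control (SRPPC) problem:*** Given $\varepsilon\in(0,1]$ and $T>0$, guarantee for every initial state that $x$ and $u$ are bounded and
$$|x_1(t)-r(t)|\le\begin{cases}\delta+\varepsilon,&t<T,\\ \varepsilon,&t\ge T.\end{cases} \tag{3}$$

*Definition 1 (Contrast):* For an interval $I$, let
$$\operatorname{osc}(I)=\sup\big\{|f_j(a,\xi)-f_j(b,\xi)|:\ a,b\in I,\ 2\le j\le n,\ \xi\in\mathbb R^{j-1}\big\}. \tag{4}$$
The value $+\infty$ is allowed.

The controller is assembled from *routines*. A routine applies finitely many constant inputs, reads the sensors between them, and may return a number. It has parameters $R\ge\delta+1$ and $\eta\in(0,1]$, where $\eta$ is called its tolerance. It starts at a time $t_0$ with $|x(t_0)|\le R$ and ends at a time $t_1$. Each lemma that provides a routine also asserts the following two properties.

- The duration satisfies $t_1-t_0\le\eta$.
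- The state, the input and the reciprocals of the sampling intervals are bounded by a constant. This constant depends only on $R$, $\eta$, the prior data and, for a probe, the point $\xi$.

The first routine uses the classical device of emulating a virtual input by large, fast inputs (see, e.g., [14]).

*Lemma 1 (Move):* Under (2) and Assumption 2, for $1\le i\le n$ and $|s|\le R$ there is a routine $\mathsf M_i(s;R,\eta)$ such that:

(a) $|x_k(t)-x_k(t_0)|\le\eta$ on $[t_0,t_1]$ for $k<i$;

(b) $x_i(t)-x_i(t_0)$ stays within $\eta$ of the segment from $0$ to $s$, and ends within $\eta$ of $s$;

(c) $|x_k(t_1)|\le\delta+1$ for $k>i$.

It reads only $q_{i+1},\dots,q_n$.

*Proof:* We use downward induction on $i$. Put
$$B=2R+2,\quad \Lambda=\Phi(B)+B+\delta+2,\quad \tau=\eta/(4\Lambda),\quad v=s/\tau .$$

For $i=n$, apply $u=v$ for time $\tau$. While $|x|\le B$, we have $|\dot x_k|\le\Lambda$ for $k<n$ and $|\dot x_n-v|\le\Lambda$. This gives (a), (b) and $|x|\le2R+1$, so the level $B$ is never reached.

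For $i<n$, put $A=B+R/\tau+\delta+3$. Choose an integer $N\ge1$ such that $h=\tau/N$ satisfies $h(\Phi(2A)+2A)\le1$, and let $\eta'=\eta/(4N+4)$. Repeat the following $N$ times: call $\mathsf M_{i+1}(v-q_{i+1};2A,\eta')$, then coast with $u=0$ for time $h$. Finish by calling $\mathsf M_{i+1}(-q_{i+1};2A,\eta')$.

Let $m(t)$ count the calls begun, and let $c(t)\in[0,\tau]$ be the coasting time so far. We claim that each call starts with $|x|\le A$, and that
$$|x_k(t)-x_k(t_0)|\le m\eta'+\Lambda c\ \ (k<i),\qquad |x_i(t)-x_i(t_0)-vc|\le m\eta'+\Lambda c. \tag{5}$$
The right-hand sides are at most $\eta/2$, so (5) implies $|\bar x_i|\le2R+1$.

A call that starts with $|x|\le A$ has displacement at most $2A$, and it preserves (5) by its property (a). Each of the first $N$ calls ends with $|x_{i+1}-v|\le\delta+1$ and $|x|\le A-2$. During the following coast each coordinate changes by at most $1$, so
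$$|x|\le A,\qquad |\bar x_i|\le B,\qquad |x_{i+1}-v|\le\delta+2.$$
Hence $|\dot x_k|\le\Lambda$ for $k<i$ and $|\dot x_i-v|\le\Lambda$, and the coast also preserves (5).

This proves the claim, and with it (a) and (b). The last call gives (c). The duration is at most $\tau+(N+1)\eta'\le\eta$, and the schedule and the bounds do not depend on $s$. ∎

The second routine locates a state by steering it to a threshold, in the spirit of [11].

*Lemma 2 (Read):* Under Assumptions 1–3, there is a routine $\mathsf R_i(R,\eta)$ that satisfies (a) and (c), keeps $|x_i(t)-q_i(t_0)|\le\delta+\eta$, and returns a number $\hat a$ within $\eta$ of both $x_i(t_0)$ and $x_i(t_1)$.

*Proof:* Let $\theta=q_i(t_0)+\delta$. Then $\theta-2\delta\le x_i(t_0)<\theta$, and $q_i>q_i(t_0)$ holds exactly when $x_i\ge\theta$. Put
$$\sigma=\eta/2,\quad N=\lceil(2\delta+1)/\sigma\rceil,\quad \eta'=\eta/(4N+4),\quad R'=R+2\delta+3.$$
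Repeat $\mathsf M_i(\sigma;R',\eta')$ until a call ends with $q_i>q_i(t_0)$. After $m\le N$ calls, $x_i$ is within $\eta/4$ of $x_i(t_0)+m\sigma$. The repetition therefore stops at some $m\le N$, and
$$x_i(t_0)+(m-1)\sigma-\eta/4<\theta\le x_i(t_0)+m\sigma+\eta/4 .$$
Return $\hat a=\theta-m\sigma$, which is within $3\eta/4$ of $x_i(t_0)$. Finish with $\mathsf M_i(-m\sigma;R',\eta')$, so that $|x_i(t_1)-x_i(t_0)|\le\eta/4$.

Throughout, $x_i\in[\theta-2\delta-\eta,\theta+\eta]$, and every call starts with $|x|\le R'$. The other claims follow by adding the tolerances. ∎

*Lemma 3 (Probe):* Under Assumptions 1–3, for $j\ge2$ and $\xi=(\xi_2,\dots,\xi_j)$ there is a routine $\mathsf P(j,\xi;R,\eta)$ that keeps $|x_1(t)-x_1(t_0)|\le\eta$, ends with $|x_k|\le\delta+1$ for $k\ge2$, and returns $m$ with
$$|m-f_j(x_1(t_0),\xi)|\le D+\eta. \tag{6}$$
It does not read $q_1$.

*Proof:* Set $\xi_k=0$ for $k>j$ and $R'=R+|\xi|+2$. Choose $\sigma\in(0,\eta/4]$ with $\omega(R',\sigma)\le\eta/4$, and put
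$$h=\frac{\sigma}{4(\Phi(R')+R')},\qquad \eta'=\frac{h\sigma}{12n}.$$
All calls below have parameters $(R',\eta')$.

For $k=2,\dots,n$ in this order, call $\mathsf R_k$ to obtain $\hat a_k$, and then call $\mathsf M_k(\xi_k-\hat a_k)$. By (a), later calls hardly move the coordinates already placed. The state thus ends within $2n\eta'\le\sigma/4$ of $x^\circ=(x_1(t_0),\xi_2,\dots,\xi_n)$.

Coast with $u=0$ for time $h$. The state stays within $\sigma/2$ of $x^\circ$, so
$$|\dot x_j-f_j(x_1(t_0),\xi)|\le D+\omega(R',\sigma)+\sigma\le D+\eta/2 .$$
Call $\mathsf R_j$ to obtain $\hat a$, and return $m=(\hat a-\xi_j)/h$. This differs from the mean of $\dot x_j$ over the coast by at most $(2n+1)\eta'/h\le\sigma/4$, which gives (6).

Finish with $\mathsf M_1(0)$. There are $2n$ calls, and their initial states and displacements are bounded by $R'$. The duration and the drift of $x_1$ are each at most $2n\eta'+\sigma/4\le\eta$. ∎

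### B. Controller design

A probe reveals a value of an unknown function at the current output. Two nearby outputs with clearly different values form a *landmark*, and feedback can trap the output between them. Using landmarks to reset dead-reckoning error is familiar in robot navigation [15]. Here they must be found online, and each new one inherits the position error of its predecessor. We prevent accumulation by nesting them in a stack.

Fix $\mu\in(0,1]$, $R\ge Y+\delta+3$ and a starting time $t_0$. Enumerate as $\varphi_1,\varphi_2,\dots$ the functions $a\mapsto f_j(a,\xi)$ with $j\ge2$ and rational $\xi$. The controller keeps a nominal position $p$, initially $r(t_0)$, and uses three *commands*, each with a tolerance $\eta$:

- *go to $a$:* call $\mathsf M_1(a-p;R,\eta)$ and set $p:=a$;
- *probe $\varphi_\nu$:* call the corresponding routine $\mathsf P$;
- *shift by $s$:* call $\mathsf M_1(s;R,\eta)$ and leave $p$ unchanged.

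**Search with anchor $c$ and width $\ell\le1$.** Perform rounds $k=1,2,\dots$. In round $k$, let $G_k\ge2^{k+2}$ be the least integer for which $\omega$ ensures, with $\gamma_k=\ell/G_k$, that
$$|\varphi_\nu(a)-\varphi_\nu(a')|\le1/k\quad\text{for }\nu\le k,\ \ |a|,|a'|\le R,\ \ |a-a'|\le2\gamma_k. \tag{7}$$
Go to each of $c,c+\gamma_k,\dots,c+\ell$ and probe $\varphi_1,\dots,\varphi_k$ there. All these commands have tolerance
$$\eta_k=\frac{\gamma_k}{(G_k+1)(k+1)}.$$
Stop after the round if, for some $\nu\le k$, the values $m_a,m_b$ returned at two grid points $a<b$ satisfy
$$|m_a-m_b|>4D+8/k. \tag{8}$$
The resulting landmark $\mathcal L$ consists of $c,\nu,a,b,m_a,m_b$, $\gamma=\gamma_k$ and $\eta=\eta_k$.

**Cycle of a landmark.** With its tolerance $\eta$, go to $a$ and probe $\varphi_\nu$, obtaining $m$. Shift by $+\gamma$ if $|m-m_a|<|m-m_b|$, and by $-\gamma$ otherwise.

**Supervisor.** Keep a stack $\mathcal L_0,\dots,\mathcal L_N$ of landmarks, initially empty, and repeat the following *pass*.

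1. If some anchor on the stack is within $\mu/2$ of the current $r(t)$, take the lowest such landmark and delete all those above it.
2. Otherwise, search with anchor $r(t)$ and push the result. The width is $\ell_0=\mu/(8+4L)$ if the stack is empty, and $\gamma(\mathcal L_N)/4$ if it is not.
3. Run one cycle of the top landmark.

**Complete controller.** Put
$$R=|q(0)|+Y+2\delta+3,\qquad \eta_0=\min\{T/2,\ \varepsilon/(4+4L)\}.$$
Call $\mathsf R_1(R,\eta_0)$ to obtain $\hat a$, and call $\mathsf M_1(r(0)-\hat a;R,\eta_0)$. Then run the supervisor with $\mu=\varepsilon/2$.

### C. Main results

***Theorem 1:*** Let Assumptions 1–3 hold, and suppose that
$$\operatorname{osc}(I)>6D\quad\text{for every interval }I. \tag{9}$$
Then the controller above, which uses only the prior data, has the following properties.

1) It solves the SRPPC problem.

2) Its sampling intervals have a positive lower bound, and it does not read $q_1$ after time $T$.

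The bounds on $x$, $u$ and the sampling rate may depend on the plant and on $q(0)$.

The main step is to show that the supervisor freezes the tracking error at its initial value.

*Lemma 4:* Suppose that routines with the properties in Lemmas 1 and 3 are available and that (9) holds. Let $|x(t_0)|\le R$, and let $e_0=x_1(t_0)-r(t_0)$ satisfy $|e_0|\le\delta+1$. Then the supervisor keeps $x$, $u$ and the sampling rate bounded, and
$$|x_1(t)-r(t)-e_0|\le\mu\quad\text{for all }t\ge t_0. \tag{10}$$

*Proof:* Consider the offset $e=x_1-p$ between commands. A go-to or a probe changes $e$ by at most its tolerance. A shift by $s$ changes it by $s$, up to its tolerance. We argue by induction over commands. Step 4 verifies, from the commands already executed, that the next one meets the requirements of its routine.

*Step 1: Searches end.* The tolerances in round $k$ add up to $\gamma_k\le2^{-k-2}\ell$. A search therefore lasts at most $\ell/4$ and keeps $e$ within $\ell/4$ of its starting value $e^0$. Let $e^*$ be the offset at the end of round $k$. Then $|e-e^*|\le\gamma_k$ during that round. By (6), (7) and $\eta_k\le1/k$, every grid point $a$ and every $\nu\le k$ satisfy
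$$|m_a-\varphi_\nu(a+e^*)|\le D+2/k. \tag{11}$$

Only finitely many intervals $[l\ell/4,(l+1)\ell/4]$ with $l\in\mathbb Z$ lie in $[-R,R]$. By (9) and continuity, there are $\lambda>0$ and $\nu_0$ such that each of them contains points $\alpha,\beta$ with
$$|\varphi_\nu(\alpha)-\varphi_\nu(\beta)|\ge6D+\lambda\quad\text{for some }\nu\le\nu_0.$$
One of these intervals lies in $[c+e^0+\ell/4,\ c+e^0+3\ell/4]$, and hence in $[c+e^*,c+e^*+\ell]$. So there are grid points $a,b$ with $|a+e^*-\alpha|\le\gamma_k$ and $|b+e^*-\beta|\le\gamma_k$. For $k\ge\nu_0$, (7) and (11) give
$$|m_a-m_b|\ge4D+\lambda-6/k.$$
This implies (8) once $k>14/\lambda$. The search thus ends by a round $K(\ell)$ that depends on the plant, $R$ and $\ell$, but not on the anchor or the starting time.

*Step 2: A cycle restores the offset.* For a landmark, let $e^*$ be the offset at the end of its search, and define
$$J^-=[e^*-\gamma,\ e^*+b-a+\gamma],\qquad J^+=[e^*-\tfrac32\gamma,\ e^*+b-a+\tfrac32\gamma].$$
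We show that a cycle maps every $e\in J^+$ to some $e'\in J^-$. Since $3\eta\le\gamma/2$, the new offset $e'$ is within $\gamma/2$ of $e\pm\gamma$, where the sign is that of the shift.

Suppose that $e\le e^*+\gamma/2$. The probe then starts with $x_1$ within $2\gamma$ of $a+e^*$. By (6), (7), (8) and (11),
$$|m-m_a|\le2D+4/k<|m-m_b| .$$
The shift is positive, so $e'\ge e+\gamma/2\ge e^*-\gamma$. If instead $e>e^*+\gamma/2$, then $e'\ge e-\frac32\gamma>e^*-\gamma$ for either sign.

The upper bound is symmetric. If $e\ge e^*+b-a-\gamma/2$, the probe starts within $2\gamma$ of $b+e^*$ and the shift is negative. Otherwise, neither sign can take $e'$ above $e^*+b-a+\gamma$.

*Step 3: Errors do not accumulate.* If the search for $\mathcal L$ had width $\ell$ and starting offset $e^0$, then $|e^*-e^0|\le\ell/4$, $b-a\le\ell$ and $\gamma\le\ell/8$. Hence
$$J^+(\mathcal L)\subset[e^0-\tfrac32\ell,\ e^0+\tfrac32\ell]. \tag{12}$$
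We claim that every pass ends with
$$e\in J^-(\mathcal L_N),\qquad J^+(\mathcal L_N)\subset\dots\subset J^+(\mathcal L_0). \tag{13}$$
A search ends with $e=e^*\in J^+$, so Step 2 gives (13) for the first pass.

Assume (13) at the start of a later pass. If the pass keeps $\mathcal L_i$ as its top, then $e\in J^+(\mathcal L_i)$, and the cycle restores (13). If it pushes $\mathcal L_{N+1}$, the search starts with $e^0\in J^-(\mathcal L_N)$ and $\frac32\ell<\gamma(\mathcal L_N)/2$. Then (12) gives $J^+(\mathcal L_{N+1})\subset J^+(\mathcal L_N)$, and the cycle again restores (13).

The landmark $\mathcal L_0$ is never deleted, so every pass starts with $|e-e_0|\le\frac32\ell_0$. Within a pass, $e$ changes by at most $\ell_0/4+3\ell_0/16$. Therefore $|e-e_0|\le2\ell_0$ between any two commands.

*Step 4: The tracking bound.* A pass lasts at most $\ell_0$ and contains a go-to. Its destinations lie in $[c,c+\ell_0]$, where $c$ is within $\mu/2$ of the value of $r$ at the start of the pass. During any command, the old and new values of $p$ therefore satisfy
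$$|p-r(t)|\le\mu/2+\ell_0+2L\ell_0 .$$
With $e$ taken at the start of the command, $x_1(t)-e$ stays within $\ell_0$ of the segment joining these two values. Thus
$$|x_1(t)-r(t)-e_0|\le\mu/2+(4+2L)\ell_0=\mu .$$
In particular, $|x_1|\le R-1$ and all displacements are at most $2\le R$. Each command leaves $|x_k|\le\delta+1$ for $k\ge2$. The next command is therefore admissible, and all points at which (7) was used lie in $[-R,R]$.

*Step 5: Boundedness.* The anchors on the stack lie in $[-Y,Y]$ and are more than $\mu/2$ apart. The height of the stack is thus at most $1+4Y/\mu$. Level $0$ has the single width $\ell_0$. If only finitely many widths can occur at one level, the same holds at the next level, because a search of width $\ell$ ends by round $K(\ell)$.

Hence only finitely many tolerances and probe points are ever used. The state, the input and the sampling rate are bounded. In particular, the passes cover $[t_0,\infty)$. ∎

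*Proof of Theorem 1:* Start-up ends at some $t_0\le2\eta_0\le T$. Since $r(0)=q_1(0)$, Lemmas 1 and 2 give $|x_1-r(0)|\le\delta+2\eta_0$ on $[0,t_0]$ and $|x_1(t_0)-r(0)|\le2\eta_0$. Hence $|x_1-r|\le\delta+\varepsilon/2$ on $[0,t_0]$, $|e_0|\le\varepsilon/2$ and $|x(t_0)|\le R$. Lemma 4 now gives (3) and the bounds. No command of the supervisor reads $q_1$. ∎

*Remark 2:* If (9) fails, a search may never end and the signals may be unbounded. This is avoided by capping the number of rounds. When the cap is reached, the controller switches to repeating $\mathsf M_1(r-q_1;R,\eta)$ with a small $\eta$. By Lemma 1, this loop alone keeps $|x_1-r|\le\delta+\varepsilon$ for every plant, using only Assumption 2. Condition (9) was used only to bound the number of rounds. The capped controller therefore always guarantees the radius $\delta+\varepsilon$ with bounded signals.

## III. Sub-resolution PPC with arbitrary bounded sensor errors

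We now drop Assumption 3. The errors $q_i-x_i$ may be any measurable signals bounded by $\delta$, which covers hysteresis, unknown thresholds and sensor noise. Superlinear growth takes over the role of the thresholds.

*Assumption 4:* For a known $d>1$ and all $j\ge2$,
$$f_j(a,\lambda\xi)=\lambda^d f_j(a,\xi)\quad\text{for }\lambda>0 .$$
The bound $|w_j|\le D$ in Assumption 1 is relaxed to
$$|w_j|\le W(|x_1|)\,(1+|x_2|+\dots+|x_j|)^{d'},$$
where the continuous function $W$ and the exponent $d'\in[0,d)$ are known.

Thus $f_j$ is the leading part of equation $j$, and it may be zero. All lower-order terms belong to $w_j$ and may be unknown and time-varying.

### A. Probing at large amplitude

*Lemma 5:* Under Assumptions 1, 2 and 4, there is a routine with all the properties in Lemma 3, with $D$ replaced by $0$ in (6).

*Proof:* A bound of the form (2) still holds, so Lemma 1 applies. Fix $\beta$ with $\max\{1,d-1\}<\beta<d$, and set $\xi_k=0$ for $k>j$. For a large $M$, put $R'=R+M(|\xi|+1)+\delta+1$.

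Call $\mathsf M_k(M\xi_k-q_k;R',1/M)$ for $k=2,\dots,n$, ending at a time $t'$. Coast with $u=0$ for time $h=M^{-\beta}$, and return
$$m=\frac{q_j(t'+h)-q_j(t')}{hM^d}.$$
Finish with $\mathsf M_1(0;R',1/M)$.

Let $z_k=x_k/M$ for $k\ge2$, and let $C$ denote known constants independent of $M$. At time $t'$, the point $(x_1,z)$ is within $C/M$ of $x^\circ=(x_1(t_0),\xi_2,\dots,\xi_n)$. While it stays within distance $1$ of $x^\circ$ during the coast,
$$|\dot x_1|\le CM,\qquad |\dot x_k-M^df_k(x_1,z_2,\dots,z_k)|\le C(M+M^{d'})\quad(k\ge2).$$
In particular, $|\dot z_k|\le CM^{d-1}$. For large $M$, the distance to $x^\circ$ therefore stays below
$$\sigma_M=C\big(M^{-1}+M^{1-\beta}+M^{d-1-\beta}\big),$$
and the last call starts with $|x|\le R'$. Averaging $\dot x_j$ over the coast gives
$$|m-f_j(x_1(t_0),\xi)|\le\omega(R+|\xi|+1,\sigma_M)+C\big(M^{1-d}+M^{d'-d}\big)+2\delta M^{\beta-d}.$$
This error, the duration and the drift of $x_1$ all have known bounds that tend to zero as $M\to\infty$. Choose $M$ so that each is at most $\eta$. ∎

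### B. Main results

***Theorem 2:*** Let Assumptions 1, 2 and 4 hold, and let $\varepsilon\in(0,1]$.

1) Suppose that $\operatorname{osc}(I)>0$ for every interval $I$. A controller using only the prior data guarantees bounded signals and
$$\big|x_1(t)-r(t)-\big(x_1(0)-q_1(0)\big)\big|\le\varepsilon\quad\text{for all }t\ge0.$$

2) Suppose that $\pi(a)=f_j(a,\xi)$ is a known nonconstant polynomial for one known pair $(j,\xi)$ with $j\ge2$. Then a controller guarantees bounded signals and
$$\big|x_1(t)-y_d(t)-\rho(t)\big(x_1(0)-y_d(0)\big)\big|\le\varepsilon\quad\text{for all }t\ge0. \tag{14}$$

3) Suppose that none of $f_2,\dots,f_n$ depends on $x_1$. Then the infimum of the ultimate bounds on $|x_1-y_d|$ that can be guaranteed for all admissible $f_1$ and all initial states is exactly $\delta$.

*Proof:* 1) Start the supervisor at $t_0=0$ with the probes of Lemma 5, and apply Lemma 4 with $D=0$ and $\mu=\varepsilon$.

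2) Let $N=\deg\pi$, $\sigma=\varepsilon/(4N)$ and $r^*(t)=y_d(t)+\rho(t)(x_1(0)-y_d(0))$. Probe $\pi$ at the initial position and after each of $N-1$ moves of $x_1$ by $\sigma$. Then move back by $(N-1)\sigma$. Give all calls the tolerance $\eta$, and let $C$ denote known constants independent of $\eta$.

The returned values are within $C\eta$ of $\pi(x_1(0)+i\sigma)$ for $i=0,\dots,N-1$. The $(N-1)$th finite difference of $\pi$ with step $\sigma$ is a known affine function with nonzero slope. Inverting it gives $\hat a$ with $|\hat a-x_1(0)|\le C\eta$.

This phase ends at some $t_0\le C\eta$, with $|x_1(t_0)-x_1(0)|\le C\eta$. During it, $|x_1-r^*|\le\varepsilon/4+C\eta$. Now run the supervisor with $\mu=\varepsilon/2$ and the reference $y_d(t)+\rho(t)(\hat a-y_d(0))$. Since $\pi$ is constant on no interval, Lemma 4 applies with $D=0$ and gives $|x_1-r^*|\le\varepsilon/2+C\eta$ for $t\ge t_0$. A small $\eta$ yields (14).

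3) The loop in Remark 2 attains every bound above $\delta$. For the converse, take $f_1=0$, $w=0$, and a solution $x$ with exact readings. Adding $+\delta$ or $-\delta$ to $x_1$ gives two more solutions with the same readings and input. At each time, one of the two has $|x_1-y_d|\ge\delta$. ∎

*Remark 3:* For known polynomial leading terms, the optimal accuracy is therefore either $0$ or $\delta$. Inequality (14) is the bound that [8, Theorem 2] obtains from exact states. Here it holds for sensor errors of any known size.

## IV. Optimality of the conditions

We return to Assumptions 1–3. The converse uses two solutions that the sensors cannot distinguish.

***Theorem 3:*** Let $I=[r_0-\varrho,r_0+\varrho]$ contain no threshold, and suppose that
$$\operatorname{osc}(I)\le2D,\qquad \max_If_1-\min_If_1<2D_1 .$$
Fix any initial state, any $T$ and any $\varepsilon<\varrho$. Then no controller guarantees $|x_1(t)-r_0|\le\varepsilon$ for all $t\ge T$, even if it knows the plant and the initial state.

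*Proof:* For $i=1,\dots,n$ and $\xi\in\mathbb R^{i-1}$, let
$$\bar f_i(\xi)=\tfrac12\Big(\max_{a\in I}f_i(a,\xi)+\min_{a\in I}f_i(a,\xi)\Big).$$
Let $\Pi$ be the projection of $\mathbb R$ onto $I$, and choose
$$w_i(x)=\bar f_i(x_2,\dots,x_i)-f_i(\Pi x_1,x_2,\dots,x_i).$$
These functions are continuous. They satisfy $|w_j|\le D$ for $j\ge2$, and $|w_1|\le D_1-\kappa$ for some $\kappa>0$. While $x_1\in I$, no right-hand side of the disturbed system depends on $x_1$.

Suppose a controller gives the guarantee, and let $x$ be a solution on $[0,\infty)$ for this disturbance. Then $x_1(t)$ lies in the interior of $I$ for $t\ge T$. Define
$$x_1'(t)=x_1(t)+\kappa\max\{t-T,0\},\qquad x_j'=x_j\quad(j\ge2).$$
There is a first time $t^*>T$ with $x_1'(t^*)=r_0+\varrho$, and $x_1'\in I$ on $[T,t^*]$.

On $[0,t^*]$, the function $x'$ solves (1) with the same input and with $\kappa$ added to $w_1$ after time $T$. This disturbance is admissible. The readings of $x'$ and $x$ coincide, because $I$ contains no threshold. So $x'$ is a closed-loop solution, and it violates the bound at $t^*$. ∎

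Call a plant *solvable* if the SRPPC problem has a solution for all $\varepsilon$, $T$, $\rho$ and all bounds on $y_d$.

***Corollary 1:*** Let Assumptions 1–3 hold.

1) For $D=0$, the plant is solvable if and only if $\operatorname{osc}(I)>0$ for every interval $I$.

2) It is solvable for every $D$ if and only if $\operatorname{osc}(I)=\infty$ for every interval $I$.

3) Let $f_2,\dots,f_n$ be polynomials and $D>0$. The plant is solvable if and only if one of them has a monomial containing both $x_1$ and another state.

4) If $f_2,\dots,f_n$ are globally Lipschitz and $D>0$, the plant is not solvable.

*Proof:* Suppose that $\operatorname{osc}(I)\le2D$ for some $I$. A short subinterval of $I$ satisfies all the hypotheses of Theorem 3. With $y_d$ equal to its midpoint, we have $r(t)\to r_0$, and (3) with $\varepsilon<\varrho/2$ contradicts that theorem. Together with Theorem 1, this proves 1), 2) and 4).

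For 3), write $f_j(a,\xi)=\sum_\alpha c_{j\alpha}(a)\xi^\alpha$. Suppose some $c_{j\alpha}$ with $\alpha\ne0$ is nonconstant. Every interval then contains $a,b$ for which $f_j(a,\cdot)-f_j(b,\cdot)$ is a nonconstant polynomial, so $\operatorname{osc}(I)=\infty$. Otherwise only the coefficients $c_{j0}$ contribute to (4), and $\operatorname{osc}(I)\le2D$ on a short interval. ∎

In the solvable cases above, the controller of Theorem 1 works, so knowing the model does not enlarge the solvable class. The radius in Theorem 3 is also exact.

***Corollary 2:*** Let Assumptions 1–3 hold with $f_2,\dots,f_n$ known, and fix $r_0$ and $T>0$. Consider the values $\varepsilon$ for which some controller guarantees bounded signals and $|x_1-r_0|\le\varepsilon$ on $[T,\infty)$, for all admissible $f_1$ and all initial states. Their infimum is
$$\varrho^*=\sup\big\{\varrho>0:\ I=[r_0-\varrho,r_0+\varrho]\text{ contains no threshold and }\operatorname{osc}(I)\le2D\big\},$$
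where $\sup\emptyset=0$.

*Proof:* Theorem 3 with $f_1=0$ gives the lower bound. For the upper bound, let $\varrho^*<\varrho<\varepsilon$, $I=[r_0-\varrho,r_0+\varrho]$, and let $\gamma>0$ be small.

If $I$ contains a threshold $\theta$, put $\alpha=\theta-3\gamma$ and $\beta=\theta+3\gamma$. The reading $q_1$ then distinguishes the $2\gamma$-neighbourhoods of $\alpha$ and $\beta$. Otherwise, there are $\alpha<\beta$ in $I$ with $|f_j(\alpha,\xi)-f_j(\beta,\xi)|>2D$ for some $j,\xi$. For small $\gamma$ and a small tolerance, comparing a probe with these two known values distinguishes the neighbourhoods.

Use $\mathsf R_1$ and $\mathsf M_1$ to bring $x_1$ within $\gamma$ of $\alpha$ before time $T$. Then repeat the test, shifting by $+\gamma$ when it indicates $\alpha$ and by $-\gamma$ otherwise, with total tolerance at most $\gamma/2$ per repetition. As in Step 2 of Lemma 4, each repetition ends with $x_1\in[\alpha-\gamma,\beta+\gamma]$. Hence $|x_1-r_0|\le\varrho+6\gamma<\varepsilon$ from then on. ∎

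*Remark 4:* Large probing signals are unavoidable when $D>0$. If a controller guarantees $|x|\le M$, Theorem 3 holds with the supremum in (4) restricted to $|\xi|\le M$. To see this, clip $w_j$ to $[-D,D]$ in its proof. The restricted contrast tends to zero as $I$ shrinks. So $M\to\infty$ as $\varepsilon\to0$ at every set-point that is not a threshold.

*Remark 5:* For a fixed $D>0$ and a non-polynomial plant, a gap remains between the necessary constant $2D$ and the sufficient constant $6D$. Unknown control gains, as in [8, Sec. III], are not covered. An unknown gain $g_1(x_1)$ is a real obstacle: a diffeomorphism of the $x_1$-axis that fixes all thresholds changes $g_1$ and the output, but leaves the readings unchanged.

## V. Illustrative examples

*Example 1:* Take the quantized example of [8], with bounded disturbances added:
$$\dot x_1=x_1^2-\sin x_1+x_2+w_1,\qquad \dot x_2=x_1x_2^2+u+w_2 .$$
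Theorem 2 applies with $d=2$ and $\pi(a)=a$. For this plant, a reduced-order observer with sinusoidal injection already gives arbitrary ultimate accuracy:
$$\hat x=\frac{q_2}{M}-\zeta,\qquad \dot\zeta=\frac{\hat xq_2^2+u}{M}-q_2,\qquad u=-M^4\Big(\frac{q_2}{M}-\cos M^2t+\hat x-r\Big),$$
with $\zeta(0)=0$. Fix a bounded set of initial states. We show that for all large $M$ and every measurable error $|q_2-x_2|\le\delta$, the signals are bounded and
$$|x_1(t)-r(t)|\le C\big(e^{-Mt/4}+1/M\big). \tag{15}$$
Here and below, $C$ denotes constants independent of $M$.

Put
$$z=x_1-r,\qquad E=x_2/M-\zeta-x_1,\qquad S=x_2/M-\cos M^2t+z+E.$$
Let $K$ bound their initial values for all $M\ge1$. Consider the region $|E|,|S|\le K+1$, $|z|\le3K+3$. There $|q_2|\le CM$, and direct substitution gives
$$\dot E=-\frac{q_2^2}{M}E+b_1,\qquad \dot z=-M(z+E-S-\cos M^2t)+b_2,\qquad \dot S=-M^3S+M^2b_3,$$
with $|b_i|\le C$. Thus $|S|\le Ke^{-M^3t}+C/M$ and $|\dot z|+|\dot E|\le CM$.

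On each period of the cosine after the first, $q_2/M$ therefore equals $\cos M^2t$ plus a bounded constant plus $O(1/M)$. Its mean square over the period is at least $1/4$ for large $M$. Hence $\int_s^tq_2^2/M\ge M(t-s)/4-\pi/M$, which gives
$$|E|\le e^{\pi/M}\big(Ke^{-Mt/4}+C/M\big).$$
The cosine contributes at most $2/M$ to $z$. Variation of constants now gives both $|z|\le3K+2+C/M$ and (15). For large $M$ these bounds lie strictly inside the region, so the solution never leaves it.

*Example 2:* Replace the second equation by $\dot x_2=x_1+u+w_2$, and use the uniform quantizer. Then $\operatorname{osc}(I)$ is the length of $I$, and the plant is solvable exactly when $D=0$. By Corollary 2, the optimal set-point accuracy for unknown $f_1$ is the smaller of $D$ and the distance from $r_0$ to the nearest threshold.

## VI. Conclusion

For strict-feedback systems satisfying Assumption 1, the accuracy floor of a fixed uniform quantizer is governed by how the output enters the other state equations. Contrast above $6D$ on every interval lets one controller remove the floor without a model, while contrast at most $2D$ on one interval makes a floor unavoidable. The resulting criterion is exact for $D=0$, for polynomial plants, and for robustness to disturbances of every size. With superlinear homogeneous leading terms, one of which is a known polynomial involving the output, the floor disappears even under arbitrary bounded sensor errors. The least probing amplitude needed for a given accuracy remains open.
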